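# When Does the Thresholded Graphical Lasso Adjust for Latent Variables? A Sharp Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural recording covers a small part of a large network, and the unrecorded part may account for most of the recorded variance. Wang and Allen (2021) proposed to ignore it and simply threshold the graphical Lasso. They justified this when the variance due to latent variables vanishes. We determine when the proposal works for latent variables of any number and strength, with fewer samples $n$ than observed variables $p$. For generic loadings and penalties of at most the usual order, it recovers every sparse, well-conditioned graph outside $o(p)$ nodes if and only if the effective number of latent variables is $o(n)$. The proof computes the limit of the estimator and shows that the entrywise $\ell_1$ penalty trims the latent spectrum by itself. For general loadings the exceptional nodes are unavoidable: one latent variable can create false edges of size $p/n$. Thresholded neighborhood selection recovers the entire graph under the same spectral criterion.

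## 1 Introduction

Functional connectivity is often estimated by fitting a Gaussian graphical model to simultaneously recorded neurons. These neurons share input from many cells that are not recorded, so the graph of interest is the conditional graph given that input. Wang and Allen (2021) found in simulations that hard thresholding an ordinary graphical Lasso often recovers this graph better than methods designed for latent variables. Their theorems cover latent effects no larger than the sampling error. We ask whether the method really adjusts for latent effects that are not negligible, by what mechanism, and up to what limit.

### 1.1 Related Work

Chandrasekaran, Parrilo and Willsky (2012) write the observed precision matrix as $S-L$. Here $S$ is the sparse conditional precision matrix and $L\succeq0$ is the effect of marginalization. Their convex program needs low rank, incoherence and $n\gtrsim p$; see also Wainwright (2012). Meng, Eriksson and Hero (2014) and Peng and Shen (2026) analyze related sparse plus low-rank estimators.

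Other methods modify the spectrum of the data before a sparse fit. They include principal component removal (Wang, Franks and Oh, 2021), RSVP (Shah et al., 2020) and the Trim transform (Ćevid, Bühlmann and Meinshausen, 2020).

Less is known about estimators that make no adjustment. Ren and Zhou (2012) treat thresholded CLIME under bounds on the entries of $L$ and on row sums of the precision matrix. Wang and Allen (2021) assume
$$\eta:=\max_{i,j}\big|\big((S-L)^{-1}-S^{-1}\big)_{ij}\big|=O\big(\sqrt{\log p/n}\big).$$
They also need either the irrepresentable condition of Ravikumar et al. (2011) or, following Rothman et al. (2008), more samples than edges. Heinävaara et al. (2016) give examples in which $\ell_1$ methods fail under nearly linear dependence.

Our proofs use several known ideas:

- the dual of the graphical Lasso (Banerjee, El Ghaoui and d'Aspremont, 2008);
- linearization of inner-product kernel matrices (Cheng and Singer, 2013; Fan and Montanari, 2019), by a decoupling argument close to that of Kaushik, Romberg and Muthukumar (2025);
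- the $\sqrt{\log(p/n)}$ saving in $\ell_1$ norm familiar from the quotient property and from interpolation in regression (Wojtaszczyk, 2010; Wang, Donhauser and Yang, 2022).

### 1.2 Contribution

Theorem 1 gives a necessary and sufficient condition for the thresholded graphical Lasso to adjust for latent variables. It allows $\eta\to\infty$, a full-rank $L$ and $n\ll p$, and it needs no irrepresentable condition. It follows from Theorem 2, which computes the asymptotic bias caused by an arbitrary latent spectrum.

Theorem 3 is a finite-sample guarantee with no assumption on the loadings of the strong factors. Theorems 4 and 5 show that exact recovery separates the two estimators: it can fail for the graphical Lasso where it holds for neighborhood selection.

## 2 Thresholded Graphical Lasso

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is Euclidean length. Put $\langle M\rangle=\operatorname{tr}(M)/p$.

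For data $X\in\mathbb R^{n\times p}$ and $\widehat\Sigma=X^TX/n$, the graphical Lasso $\widehat\Theta$ with penalty $\lambda>0$ minimizes
$$F(\Theta)=\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|,\qquad\Theta\succ0 .$$
The thresholded estimator sets to zero all entries of magnitude at most $\tau$.

We model the data as
$$X=U+H\Gamma^T,$$
where $H\in\mathbb R^{n\times h}$ holds the latent variables and $\Gamma\in\mathbb R^{p\times h}$ their loadings. The number $h$ is unrestricted. If the rows of $H$ are i.i.d. $N(0,V)$, this is the usual latent variable model, with $(S-L)^{-1}=S^{-1}+\Gamma V\Gamma^T$.

**Assumption 1.** The rows of $U$ are i.i.d. $N(0,S^{-1})$ and independent of $(H,\Gamma)$. Each row of $S$ has at most $d$ nonzero entries, $K^{-1}I\preceq S\preceq KI$, and $(S^{-1})_{ii}\le1$ for all $i$.

Let $\theta_{\min}$ be the smallest magnitude of a nonzero off-diagonal entry of $S$. We say that recovery is *almost exact* if, with probability tending to one, some threshold gives the signs of $S$ on all pairs within some set of $p-o(p)$ nodes. The threshold may depend on the data and on $S$. Our positive results use $\tau=\theta_{\min}/2$ and the following fact.

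**Lemma 1.** For a symmetric matrix $\Delta$ and $\tau>0$, there is a set of at most $\|\Delta\|_*/\tau$ nodes such that $|\Delta_{ij}|<\tau$ whenever both $i$ and $j$ lie outside it.

Proofs appear in the Supplementary Materials.

## 3 Thresholded Graphical Lasso in the Presence of Strong Latent Variables

### 3.1 A Necessary and Sufficient Condition

**Assumption 2 (generic loadings).** The entries of $\Gamma$ are i.i.d. $N(0,1)$ and independent of $H$.

We condition on $H$, so the latent variables may be non-Gaussian and dependent over time. Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $HH^T$.

**Assumption 3.** For some $c_0>0$, $n^{1+c_0}\le p\le n^{1/c_0}$. The empirical distribution of the $\omega_k$ converges weakly on $[0,\infty]$ to a law $\nu$.

The convergence always holds along a subsequence. In asymptotic statements, $d$ and $K$ do not grow with $n$. Put
$$\lambda_*=\sqrt{2\log(p/n)/n}.$$

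**Theorem 1.** Let Assumptions 2 and 3 hold with $\nu(\{\infty\})<1$. The following are equivalent.

(i) $\sum_{k\le n}\min(\omega_k,1)=o(n)$; that is, $\nu(\{0\})=1$.

(ii) For some deterministic sequence $\lambda=O(\sqrt{\log p/n})$, the thresholded graphical Lasso recovers almost exactly every sequence $S$ that satisfies Assumption 1 with $d$, $K$ and $1/\theta_{\min}$ bounded.

Under (i), one may take $\tau=\theta_{\min}/2$ and any $\lambda$ with $\lambda_*\le\lambda=O(\lambda_*)$.

The excluded case $\nu(\{\infty\})=1$ is the one in which the latent variance diverges in almost every sample direction. Condition (i) has a population form.

**Proposition 1.** Suppose the rows of $H$ are i.i.d. $N(0,V)$ and $V$ has eigenvalues $v_j$. Define the effective number of latent variables as $h_{\rm eff}=\sum_j\min(1,nv_j)$. Then
$$\tfrac1{12}\min(n,h_{\rm eff})\le\mathbb E\sum_k\min(\omega_k,1)\le h_{\rm eff}.$$

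So the criterion is $h_{\rm eff}=o(n)$. It holds for $o(n)$ latent variables of any strength. It also holds for arbitrarily many latent variables with $v_j\le Cj^{-\beta}$ and $\beta>1$. Power-law spectra with exponents slightly above one have been reported in visual cortex (Stringer et al., 2019).

### 3.2 The Limit of the Estimator

Call $S$ *homogeneous* if every power of $S$ has constant diagonal and $(S^{-1})_{ii}=1$. Standardized translation-invariant models on cycles, ring lattices and tori are examples.

Write $\lambda=a_n\lambda_*$ and $\Sigma_k=(S^{-1}+\omega_kI)/a_n$. Given $\mu>0$ and a positive definite function $A$ of $S$, define
$$\alpha_k=\min\big\{\alpha\ge0:\mu\langle\Sigma_k(A+\alpha I)^{-1}\rangle\le1\big\},\qquad\beta_k=\Big(\frac{\alpha_k}{\mu\langle\Sigma_k(A+\alpha_kI)^{-2}\rangle}\Big)^{1/2}.$$
Consider the equations
$$A^{-1}=\frac1n\sum_k\Sigma_k\big(I-\beta_k^2(A+\alpha_kI)^{-2}\big),\qquad\frac1n\sum_k\big(\mu^2\langle\Sigma_k\rangle^2-2\beta_k^2+\alpha_k^2\big)=\mu^2.\tag{1}$$

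**Theorem 2.** Let Assumptions 1–3 hold and let $a_n\to a\in[0,\infty)$. Put $a_\nu^2=\int(1+\omega)^2\,d\nu\in[1,\infty]$.

(a) If $a\ge a_\nu$, then with $\bar\omega=\int\omega\,d\nu$,
$$p^{-1}\big\|\widehat\Theta-(S^{-1}+\bar\omega I)^{-1}\big\|_*\to0\quad\text{in probability.}$$

(b) If $a<a_\nu$ and $S$ is homogeneous, then (1) has a solution for large $n$, the matrix $A$ is unique, and
$$p^{-1}\|a_n\widehat\Theta-A\|_*\to0\quad\text{in probability.}$$

The weak limit $\nu$ does not see the $o(n)$ largest eigenvalues. In (a), these components disappear from the estimate even when they carry nearly all the variance.

In (b), the components with $\alpha_k>0$ are partly removed. For $S=I$ and $a>0$, the limit of $\widehat\Theta$ is $\big(\int\min(1+\omega,\ell)\,d\nu\big)^{-1}I$, where $\ell$ solves $\int\min(1+\omega,\ell)^2\,d\nu=a^2$. Thus the penalty caps the spectrum at a level set by $\lambda$. This is the operation that the Trim transform performs explicitly.

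### 3.3 Arbitrary Loadings

At the price of a logarithm, sufficiency needs neither random loadings nor incoherence.

**Theorem 3.** Let $S$ be as in Assumption 1, and let the rows of $X$ be i.i.d. $N(0,S^{-1}+Q_1+Q_2)$. Suppose $Q_1,Q_2\succeq0$, $\operatorname{rank}Q_1\le r$ and $\|Q_2\|_\infty\le\zeta$. There are $c,C>0$ depending only on $K$ such that the following holds with probability at least $1-2/p$. For every $\lambda\ge C\sqrt{\log p/n}$ with $\varepsilon:=\zeta+\lambda\sqrt{d+r}\le c$,
$$\|\widehat\Theta-S\|_*\le Cp\sqrt\varepsilon+Kr.$$

For fixed $\theta_{\min}$, recovery is therefore almost exact when $n\gg(d+r)\log p$, $r=o(p)$ and $\zeta\to0$. The size of $Q_1$ plays no role. The assumption of Wang and Allen on $\eta$ is the case $r=0$, $\zeta=O(\sqrt{\log p/n})$.

### 3.4 Comparison: Almost Exact Versus Exact Recovery

The exceptional nodes in Theorem 3 cannot be removed. Let $E_j$ be the adjacency matrix on $\mathbb Z_p$ that joins $i$ to $i\pm j$.

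**Theorem 4.** There are absolute constants $\Lambda,c,C>0$ with the following property. Let $n\le cp$ and $S=2I+E_1/\Lambda$. Let $\mathcal K$ be a set of $\lceil\sqrt n\rceil$ pairwise nonadjacent nodes. Put $\gamma_i=\Lambda$ on $\mathcal K$ and $\gamma_i=1$ elsewhere, and let the rows of $X$ be i.i.d. $N(0,S^{-1}+\gamma\gamma^T)$. With probability at least $1-2/p$, for every $\lambda\in[C\sqrt{\log p/n},c]$:

- the average of $\widehat\Theta_{ij}$ over distinct $i,j\in\mathcal K$ is at least $cp/n$;
- some true edge has $|\widehat\Theta_{ij}|\le C$.

No threshold gives the correct graph once $p/n$ exceeds a constant. Yet there is only one latent variable, its loadings are bounded, and $\|L\|_\infty=O(1/p)$.

### 3.5 Extensions: Thresholded Neighborhood Selection

Write neighborhood selection (Meinshausen and Bühlmann, 2006) as
$$\widehat b^{\,j}\in\arg\min_{b:\,b_j=1}\Big\{\frac1{2n}|Xb|^2+\lambda\|b\|_1\Big\}.$$
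Its target $b^j$ is the $j$th column of $S$ divided by $S_{jj}$.

**Theorem 5.** Let Assumptions 1 and 2 hold, with $p\ge n^{1+c_0}$, $\log p=o(n)$ and $\sum_k\min(\omega_k,1)=o(n)$. Let $\lambda=C_1\sqrt{\log p/n}$ for a sufficiently large constant $C_1$. Then $\max_j\|\widehat b^{\,j}-b^j\|_\infty\to0$ in probability. If $\theta_{\min}$ is bounded below, thresholding at $\theta_{\min}/(2K)$ recovers the whole signed graph with probability tending to one. The same conclusions hold in the model of Theorem 4 when $\log p=o(n)$.

In particular, $n\gg h+\log p$ suffices at every latent strength. The order in $h$ is optimal. If $h\ge n$, we may take $HH^T=\omega I$, and as $\omega\to\infty$ the data carry no information about $S$.

### 3.6 Practical Issues

The penalty and threshold in Theorems 1 and 5 do not depend on the number or strength of the latent variables. When $n\ll p$, large graphical Lasso edges among nodes with strong shared input deserve caution, and neighborhood selection offers a check on them.

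## 4 Conclusion

Thresholding adjusts for latent variables far beyond the weak-effect regime. Under generic loadings, what matters is their effective number relative to $n$.

Two limitations remain. Theorem 2(b) is proved for homogeneous models only, which is enough for Theorem 1. The converse in Theorem 1 covers deterministic penalties of order at most $\sqrt{\log p/n}$, and not larger ones.

---

# Supplementary Materials

Constants $c,C$ may change from line to line. "With high probability" means with probability tending to one. Matrix $O(\cdot)$ terms are in operator norm, and $\operatorname{sym}(M)=(M+M^T)/2$.

## A Duality and Arbitrary Loadings

Call a symmetric $W$ *feasible* if $W-\widehat\Sigma$ has zero diagonal and $\|W-\widehat\Sigma\|_\infty\le\lambda$. For feasible $W$,
$$F(\Theta)\ge\operatorname{tr}(W\Theta)-\log\det\Theta.\tag{2}$$
For any $W\succ0$, the right side equals $p+\log\det W+\mathcal D(\Theta,W)$. Here $\mathcal D=\sum_i\varphi(z_i)\ge0$, where $\varphi(z)=z-1-\log z$ and the $z_i$ are the eigenvalues of $W^{1/2}\Theta W^{1/2}$. Since $|z-1|\le C(\varphi(z)+\sqrt{\varphi(z)})$,
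$$\mathcal D(\Theta,W)\le gp\quad\Longrightarrow\quad\|\Theta-W^{-1}\|_*\le C\|W^{-1}\|(g+\sqrt g)\,p.\tag{3}$$

**Proof of Lemma 1.** Let $B=(\Delta^2)^{1/2}$. The spectral decomposition and Cauchy–Schwarz give $|\Delta_{ij}|\le\sqrt{B_{ii}B_{jj}}$. Since $\operatorname{tr}B=\|\Delta\|_*$, it suffices to remove the nodes with $B_{ii}\ge\tau$. ∎

**Proof of Proposition 1.** We may take $V$ diagonal. Let $r$ count the $v_j>1/n$. Those columns contribute a matrix of rank at most $r$ to $HH^T$. The remainder has expected trace $h_{\rm eff}-r$. Weyl's inequality gives the upper bound.

For the lower bound, put $b=\min(1,h_{\rm eff}/n)$ and choose $0\le v_j'\le\min(v_j,1/n)$ with sum $b$. Shrinking the columns to these variances gives $H'H'^T\preceq HH^T$. The eigenvalues of $H'H'^T$ have expected mean $b$ and expected mean square $b^2+(n+1)\sum_jv_j'^2\le3b$. Now use $\min(\omega,1)\ge\omega/6-\omega^2/36$. ∎

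**Proof of Theorem 3.** Realize $Q_1$ by $r$ independent latent variables and condition on them. Rotate the samples so that these variables affect only the first $r$ rows, which we call $X_1$. Then
$$\widehat\Sigma=X_1^TX_1/n+M,\qquad\mathbb EM=(1-r/n)(S^{-1}+Q_2).$$
Bernstein's inequality gives $\|M-\mathbb EM\|_\infty\le C\sqrt{\log p/n}\le\lambda$ with the stated probability. Note also that $r/n\le\varepsilon^2$.

Put $W_0=S^{-1}+X_1^TX_1/n$. Then $W_0^{-1}=S-L_0$, where $0\preceq L_0\preceq S$ and $\operatorname{rank}L_0\le r$. Hence $\|W_0^{-1}\|_1\le Kp(\sqrt d+\sqrt r)$, and
$$F(W_0^{-1})\le p+\log\det W_0+Kp\zeta+2\lambda\|W_0^{-1}\|_1\le p+\log\det W_0+Cp\varepsilon.$$

The matrix $W=X_1^TX_1/n+\mathbb EM+\operatorname{diag}(M-\mathbb EM)$ is feasible. It satisfies $W\succeq\kappa W_0$ with $\kappa=1-r/n-K\lambda\ge1-C\varepsilon$. By (2), $\mathcal D(\widehat\Theta,\kappa W_0)\le Cp\varepsilon$. Apply (3) and $\|L_0\|_*\le Kr$. ∎

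## B Entrywise Approximation of Gram Matrices

In Sections B–D, Assumptions 1–3 hold and $g_1,\dots,g_n$ are i.i.d. $N(0,I_p)$. Put
$$t=\sqrt{2\log(p/n)}\asymp\sqrt{\log n},\qquad\delta=(\log n)^{-2/3}.$$

**Lemma 2.** Let $B_k,B_k'$ be deterministic matrices of bounded operator norm. With high probability,
$$\big(g_k^TB_k^TB_l'g_l/p\big)_{k,l\le n}=\operatorname{diag}\big(\langle B_k^TB_k'\rangle\big)+O(\sqrt{n/p}).$$
In particular, the matrix with columns $B_kg_k$ has norm $O(\sqrt p)$.

*Proof.* Testing against two unit vectors gives $1/p$ times a Gaussian quadratic form whose matrix has bounded norm and rank at most $p$. By the Hanson–Wright inequality, it deviates from its mean by more than $C\sqrt{n/p}$ with probability at most $2e^{-6n}$. Take a union bound over two $1/4$-nets of size $9^n$. ∎

Call a matrix *regular* if it equals $f(S)$, where $f$ is bounded and Lipschitz on the spectrum of $S$, uniformly in $n$ and in any index $k$. We extend $f$ to $[1/K,K]$ with the same bounds. A *regular sum* is
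$$G=n^{-1/2}\sum_k\operatorname{sym}(B_kg_kg_k^TB_k')$$
with $B_k,B_k'$ regular. Its *profile* $\sigma_{ij}$ is defined by
$$\sigma_{ij}^2=\frac1{4n}\sum_k\Big[(B_k^2)_{ii}(B_k'^2)_{jj}+(B_k'^2)_{ii}(B_k^2)_{jj}+2(B_kB_k')_{ii}(B_kB_k')_{jj}\Big].$$
This is the variance $G_{ij}$ would have if the variables at $i$ and $j$ were independent.

**Lemma 3.** Let $G$ be a regular sum with $c\le\sigma_{ij}\le\sigma\le C$, and fix $\epsilon\in(0,1)$. With high probability there are symmetric matrices $G^\infty$ and $G^1$ with zero diagonal such that
$$\|G^\infty\|_\infty\le(1+\epsilon)\sigma t,\qquad\|G-\mathbb EG-G^\infty\|\le\delta\sqrt n,$$
$$\|G^1\|_1\le(1+\epsilon)\sigma p^2/t,\qquad\|G-G^1\|\le C\delta p/\sqrt n.$$

*Proof.* **Step 1: localization.** By Jackson's theorem, each $B_k,B_k'$ is within $C\delta$ of a polynomial in $S$ of degree $\ell=\lceil1/\delta\rceil$. Let $\bar G$ be the sum built from these polynomials. Its profile is $\bar\sigma_{ij}=\sigma_{ij}+O(\delta)$. By Lemma 2 and Bernstein's inequality, with high probability
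$$\|G-\bar G\|\le C\delta p/\sqrt n,\quad\|G-\bar G-\mathbb E(G-\bar G)\|_\infty\le C\delta t,\quad\|\bar G-\mathbb E\bar G\|_\infty\le Ct.\tag{4}$$

Call a pair of nodes *far* if its graph distance exceeds $2\ell$. A ball of radius $4\ell$ contains at most $d^{4\ell}=n^{o(1)}$ nodes. Let $G^\circ$ keep only the far entries of $\bar G$. These entries have mean zero, so with high probability
$$\|\bar G-\mathbb E\bar G-G^\circ\|\le n^{o(1)},\qquad\|\mathbb E\bar G\|\le C\sqrt n,\qquad\|G^\circ\|\le Cp/\sqrt n.\tag{5}$$

Let $z_i$ collect the coordinates of $g_1,\dots,g_n$ within distance $\ell$ of $i$. For a far pair, $z_i$ and $z_j$ are independent standard Gaussian vectors, and
$$\bar G_{ij}=\bar\sigma_{ij}\,z_i^TD_{ij}z_j,\qquad\|D_{ij}\|_F=1,\qquad\|D_{ij}\|\le C/\sqrt n.$$
The last bound holds because $D_{ij}$ is block diagonal in $k$.

Let $\phi$ be the standard normal density, and put
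$$\psi_u(x)=\frac{\operatorname{sign}(x)\,\mathbf 1\{|x|>u\}}{2\phi(u)}.$$
Let $\Psi_u$ have far entries $\bar\sigma_{ij}\psi_u(\bar G_{ij}/\bar\sigma_{ij})$ and all other entries zero. Steps 2 and 3 show that, uniformly for $1\le u\le Ct$,
$$\mathbb E\|\Psi_u-G^\circ\|\le n^{o(1)}\big(pn^{-3/4}+\sqrt p\,e^{u^2/4}+e^{u^2/2}\big).\tag{6}$$
Every variable in those steps has polynomially bounded moments. Events of probability $n^{O(1)}e^{-c\log^2n}$ can therefore be ignored, and we call them negligible.

**Step 2: one kernel.** Put $\chi(x)=\psi_u(x)-x$ and $D=D_{ij}$. Let $\mathcal T$ be the integral operator on Gaussian $L^2$ with kernel $\chi(z^TDz')$. Then $\|\mathcal T\|^4\le\mathbb E\,\mathsf k(z,\tilde z)^2$, where $\tilde z$ is an independent copy of $z$ and
$$\mathsf k(z,\tilde z)=\mathbb E_{z'}\,\chi(z^TDz')\chi(\tilde z^TDz').$$

Put $b=|D^Tz|$, $\tilde b=|D^T\tilde z|$ and $\varrho=z^TDD^T\tilde z/(b\tilde b)$. By Hanson–Wright, outside a negligible event,
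$$|b-1|,\ |\tilde b-1|,\ |\varrho|\le Cn^{-1/2}\log n.$$
Mehler's formula gives $\mathsf k=\sum_{l\text{ odd}}\chi_l(b)\chi_l(\tilde b)\varrho^l$, where the normalized Hermite coefficients of $\chi(b\,\cdot)$ are
$$\chi_1(b)=\frac{\phi(u/b)}{\phi(u)}-b,\qquad\chi_l(b)=\frac{\mathrm{He}_{l-1}(u/b)\,\phi(u/b)}{\sqrt{l!}\,\phi(u)}\quad(l\ge3).$$
Thus $|\chi_1|\le n^{-1/2+o(1)}$, and $|\chi_l|\le n^{o(1)}$ for each fixed $l$. Moreover,
$$\sum_l\chi_l(b)^2=\mathbb E_{z'}\chi(z^TDz')^2\le Ce^{u^2/2}\le n^C.\tag{7}$$
By (7), the terms beyond a sufficiently large fixed $l$ contribute at most $n^{-2}$. Hence $|\mathsf k|\le n^{-3/2+o(1)}$, and $\|\mathcal T\|\le n^{-3/4+o(1)}$.

**Step 3: the matrix.** Color the nodes with $n^{o(1)}$ colors so that nodes of equal color are more than $4\ell$ apart. For two color classes $I,J$, the relation "not far" splits $I\cup J$ into clusters of at most two nodes. Give each cluster an independent random sign.

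The $I\times J$ block of $\Psi_u-G^\circ$ is four times the average of its restrictions to $I_+\times J_-$. For fixed signs, the $z_i$ with $i\in I_+\cup J_-$ are independent. It suffices to prove (6) for one such restriction.

We use the following form of the inequality of Rudelson (1999). For at most $p$ independent random vectors $\xi_i$ in a Hilbert space,
$$\mathbb E\Big\|\sum_i\xi_i\otimes\xi_i\Big\|\le2\Big\|\sum_i\mathbb E\,\xi_i\otimes\xi_i\Big\|+C\log p\ \mathbb E\max_i|\xi_i|^2.\tag{8}$$
The ambient dimension does not enter, because after symmetrization one works in the span of the vectors.

Condition on $(z_j)_{j\in J_-}$ and apply (8) to the rows $\xi_i$ of the restriction. The sum of their conditional second moments is the Gram matrix of the independent vectors
$$\xi_j'=\big(\bar\sigma_{ij}\,\chi((\cdot)^TD_{ij}z_j)\big)_{i\in I_+}\in\textstyle\bigoplus_iL^2.$$
Its norm is $\|\sum_j\xi_j'\otimes\xi_j'\|$, to which we apply (8) again. Three terms result.

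- The sum $\sum_j\mathbb E\,\xi_j'\otimes\xi_j'$ is the block operator $(\bar\sigma_{ij}\mathcal T_{ij})$ times its adjoint. By Step 2, its norm is at most $p^2n^{-3/2+o(1)}$.
- By (7) applied to $D_{ij}^T$, we have $\max_j|\xi_j'|^2\le Cpe^{u^2/2}$ outside a negligible event.
- Given $z_i$ outside a negligible set, the events $|z_i^TD_{ij}z_j|>u$ are independent with probabilities at most $Ce^{-u^2/2}$. Chernoff's bound gives $\max_i|\xi_i|^2\le n^{o(1)}(pe^{u^2/2}+e^{u^2})$ outside a negligible event.

This proves (6).

**Step 4: construction of $G^1$.** Take $G^1=\Psi_u$ with $u=(1-\epsilon/4)t$. The right side of (6) is at most $n^{-c}p/\sqrt n$. With (4), (5) and Markov's inequality, this gives the operator norm bound.

Each far entry is nonzero with probability $(1+o(1))q$, where $q=2\phi(u)/u\ge n/p$. In the dependency graph of these indicators, each has at most $pn^{o(1)}$ neighbors. Their sum therefore has variance at most $p^3qn^{o(1)}=o(p^4q^2)$. Hence $\|G^1\|_1\le(1+o(1))\sigma p^2/u$ with high probability.

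**Step 5: construction of $G^\infty$.** Clip each entry of $G^\circ$ at $\pm\bar\sigma_{ij}u_0$, where $u_0=(1+\epsilon/2)t$. By (4), the part removed is $\int_{u_0}^{Ct}2\phi(u)\Psi_u\,du$. By (5), (6) and Markov's inequality, its norm is with high probability at most
$$n^{o(1)}\big(e^{-u_0^2/2}p/\sqrt n+\sqrt p\,e^{-u_0^2/4}+1\big)\le n^{1/2-c}.$$
Let $G^\infty$ be the clipped matrix plus the off-diagonal part of $G-\bar G-\mathbb E(G-\bar G)$. Both claims follow from (4) and (5). ∎

## C The Limit of the Estimator

Rotate the samples by the eigenvectors of $HH^T$. Dividing $\widehat\Sigma$ and $\lambda$ by $a_n$ multiplies $\widehat\Theta$ by $a_n$. In this section and the next we use that normalization, so
$$\lambda=t/\sqrt n,\qquad\widehat\Sigma=\frac1n\sum_kx_kx_k^T,\qquad x_k=\Sigma_k^{1/2}g_k.$$
Write $\Sigma_k=m_kT_k$, where
$$m_k=\frac{1+\omega_k}{a_n}\ge c,\qquad T_k=\frac{S^{-1}+\omega_kI}{1+\omega_k}.$$
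Each $T_k$ is regular, with spectrum in $[1/K,K]$.

**Lemma 4 (primal-dual certificate).** Let $A\succeq cI$ be regular. Let $G,\tilde G$ be regular sums whose profiles are bounded below, and are bounded above by $1+o(1)$ and $\tilde\sigma\le C$ respectively. Put $M=G/\sqrt n$ and $N=-\sqrt n\,\tilde G/p$. Suppose that:

(i) $\mathbb EM=A^{-1}$, and $\widehat\Sigma-M$ is positive semidefinite of rank at most $n$;

(ii) with high probability $A+N\succeq-\delta I$ and $\|(A+N)P\|\le\delta$, where $P$ projects onto the range of $\widehat\Sigma-M$.

Then, with $g=\max(\langle MN\rangle+\tilde\sigma,0)$ and an absolute constant $C$,
$$p^{-1}\|\widehat\Theta-A\|_*\le C\|A\|(g+\sqrt g)+o_P(1).$$

*Proof.* Fix a small $\epsilon>0$ and work on the events in (ii) and Lemmas 2 and 3.

*Dual point.* Put $\kappa=1/(1+2\epsilon)$. The matrix $W=\widehat\Sigma-\kappa G^\infty/\sqrt n$ is feasible, and
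$$W=\big[(1-\kappa)\widehat\Sigma+\kappa(\widehat\Sigma-M)\big]+\kappa A^{-1}+O(\delta).$$
The bracket is positive semidefinite of rank at most $2n$. Hence $0\prec W^{-1}\preceq(1+3\epsilon)A$ and $\|W^{-1}-A\|_*\le C\epsilon p$.

*Primal point.* Let $\bar A$ be the polynomial approximation of $A$ from Step 1 above, so that $\|\bar A\|_1\le pn^{o(1)}$. For a large constant $C'$, put
$$\Theta_1=\bar A-\sqrt n\,\tilde G^1/p+C'\delta I,\qquad\Theta_2=(I-P)\Theta_1(I-P),\qquad\Theta^\circ=\Theta_2+W^{-1}/p.$$
Then $\Theta_1=A+N+O(\delta)$ and $\Theta_1\succeq0$.

By (ii), $\Theta_2-\Theta_1$ has norm $O(\delta)$ and rank at most $2n$. Its entrywise $\ell_1$ norm is therefore at most $C\delta p\sqrt n$. Since $\delta t\to0$,
$$\lambda\|\Theta_2\|_1\le(1+\epsilon)\tilde\sigma p+o(p).$$
Lemma 2 gives $\|M\|_*\le Cp$ and $\operatorname{tr}(MA)=p+o(p)$. Since $\Theta_2P=0$,
$$\operatorname{tr}(\widehat\Sigma\Theta_2)=\operatorname{tr}(M\Theta_2)=p+\operatorname{tr}(MN)+o(p).$$
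By feasibility of $W$, the term $W^{-1}/p$ adds at most $1+2\lambda\|W^{-1}\|_1/p=o(p)$ to the trace and the penalty together.

All eigenvalues of $W\Theta^\circ$ are at least $1/p$. On $\ker N$ we have $\Theta^\circ\succeq(1-C\epsilon)W^{-1}$ as quadratic forms, and $\operatorname{rank}N\le2n$. Thus all but $2n$ of the eigenvalues are at least $1-C\epsilon$, and
$$-\log\det(W\Theta^\circ)\le C\epsilon p+2n\log p.$$

Combining these bounds with (2) gives
$$\mathcal D(\widehat\Theta,W)\le F(\Theta^\circ)-p-\log\det W\le p\,(g+C\epsilon+o(1)).$$
Apply (3) and let $\epsilon\to0$. ∎

**Proof of Theorem 2(a).** Fix $\rho\in(0,1/2)$ and put
$$r=\lceil\rho n\rceil,\qquad M=\frac1n\sum_{k>r}x_kx_k^T,\qquad A=(\mathbb EM)^{-1}.$$
Since $a_\nu<\infty$, the $\omega_k$ with $k>r$ are bounded. So $\sqrt nM$ is a regular sum. Its squared profile is bounded below, and by convergence of quantiles it is at most
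$$\frac1{na_n^2}\sum_{k>r}(1+\omega_k)^2\le\frac{a_\nu^2}{a^2}+o(1)\le1+o(1).$$
The eigenvalues of $A$ are bounded above and below independently of $\rho$. Also $\|A/a_n-(S^{-1}+\bar\omega I)^{-1}\|\to0$ as $n\to\infty$ and then $\rho\to0$.

Let $R$ have columns $A^{1/2}x_k/\sqrt{p\langle A\Sigma_k\rangle}$ for $k\le r$, and put $N=-A^{1/2}RR^TA^{1/2}$. This comes from the regular sum with $B_k=B_k'=AT_k^{1/2}/\langle AT_k\rangle^{1/2}$ for $k\le r$, and zero otherwise. Its profile is of order $\sqrt\rho$.

Lemma 2 gives $R^TR=I+O(\sqrt{n/p})$. The range of $\widehat\Sigma-M$ is that of $A^{-1/2}R$, and
$$A+N=A^{1/2}(I-RR^T)A^{1/2},\qquad(A+N)A^{-1/2}R=A^{1/2}R(I-R^TR).$$
So (ii) holds. Since $\langle MN\rangle\le0$, Lemma 4 gives $p^{-1}\|\widehat\Theta-A\|_*\le C\rho^{1/4}+o_P(1)$. Let $\rho\to0$. ∎

For part (b), let $s_j$ and $A_j$ be corresponding eigenvalues of $S$ and $A$, and let $A_-$ and $A_+$ be the smallest and largest $A_j$. Homogeneity gives $\langle T_k\rangle=1$. Define the nondecreasing functions
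$$q_k(z)=m_k\big(1-\beta_k^2/(z+\alpha_k)^2\big),\qquad z>0.$$
The first equation in (1) reads
$$\frac1{A_j}=\frac1n\sum_kT_k(s_j)\,q_k(A_j).\tag{9}$$

**Lemma 5.** Under the hypotheses of Theorem 2(b), for large $n$, (1) has a solution and $A$ is unique. The matrix $A$ is regular, $A\succeq cI$, and $c\le\mu\le1$. The functions
$$\frac{\beta_k}{z+\alpha_k},\qquad m_k\Big(1-\frac{\beta_k}{z+\alpha_k}\Big),\qquad q_k(z)$$
are analytic and uniformly bounded on compact subsets of $\operatorname{Re}z>0$. Moreover,
$$q_k(z)\ge\tfrac12\min(m_k,z)\ \ (z\ge A_+),\qquad q_k(z)\le C\min(m_k,z)\ \ (z\ge1).\tag{10}$$
The constants depend on $S$ only through $K$.

*Proof.* Since $a<a_\nu$, there is a constant $\Omega$ such that, for large $n$,
$$\frac1n\sum_k\min(m_k,\Omega)^2>1.\tag{11}$$

*Existence and uniqueness.* Work in an eigenbasis of $S$. Let $e_k\in\mathbb R^p$ have entries $(\Sigma_k(s_j)/p)^{1/2}$, so that $|e_k|^2=m_k$. Over symmetric matrices $Z_k$, maximize
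$$\frac1p\sum_j\log\Big(\frac pn\sum_k(Z_k)_{jj}\Big)\quad\text{subject to}\quad Z_k\preceq e_ke_k^T,\quad\frac1n\sum_k\|Z_k\|_F^2\le1.$$
The feasible set is compact. At $Z_k=e_ke_k^T/(2m_k)$, the objective is finite and the norm constraint is strict. So a maximizer exists, and the norm constraint has a Lagrange multiplier.

Define $1/A_j=(p/n)\sum_k(Z_k)_{jj}$ at a maximizer. Strict concavity of the logarithm makes $A$ unique. The optimality conditions say that, for some $\mu\ge0$, each $Z_k$ maximizes $\operatorname{tr}(AZ)-\frac\mu2\|Z\|_F^2$ over $Z\preceq e_ke_k^T$.

If $\mu=0$, then $Z_k=e_ke_k^T$, which contradicts (11). Hence $\mu>0$, the norm constraint is tight, and $e_ke_k^T-Z_k$ is the positive part of $e_ke_k^T-A/\mu$. This part has rank at most one, so
$$Z_k=e_ke_k^T-f_kf_k^T,\qquad A-\mu Z_k\succeq0,\qquad(A-\mu Z_k)f_k=0.\tag{12}$$
Here $f_k\ne0$ exactly when $\mu\langle\Sigma_kA^{-1}\rangle>1$.

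Put $\alpha_k=\mu|f_k|^2$ and $\beta_k=\mu e_k^Tf_k$, choosing the sign of $f_k$ so that $\beta_k\ge0$. The last identity in (12) becomes $f_k=\beta_k(A+\alpha_kI)^{-1}e_k$. Its inner product with $e_k$ and its squared norm give the definitions in Section 3.2, and (1) follows. Conversely, every solution of (1) satisfies these optimality conditions, so it has the same $A$.

*Bounds.* When $f_k\neq0$, the weights $\mu e_{kj}^2/(A_j+\alpha_k)$ sum to one, and $\alpha_k/\beta_k^2$ is the corresponding average of $1/(A_j+\alpha_k)$. Thus, for all $k$,
$$\alpha_k(\alpha_k+A_-)\le\beta_k^2\le\alpha_k(\alpha_k+A_+),\qquad\mu m_k-A_+\le\alpha_k\le\mu m_k.\tag{13}$$
By (12),
$$0\le\frac1n\sum_ke_k^T(A-\mu Z_k)e_k=\frac1n\sum_k\operatorname{tr}\big((A-\mu Z_k)Z_k\big)=1-\mu.$$
For $z\ge A_+$, (13) now gives $q_k(z)\ge m_kz/(z+m_k)$. This proves the first bound in (10). Equation (9) at $A_+$ then gives $A_+\le C$.

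Since $Z_k$ has rank at most two,
$$q_k(A_-)\le\langle T_kq_k(A)\rangle=\operatorname{tr}Z_k\le\sqrt2\,\|Z_k\|_F.$$
Equation (9) at $A_-$ gives $1/A_-\le\sqrt2K$.

If $f_k\ne0$, then (12) gives $\|Z_k\|_F\ge A_-/\mu$. Otherwise $\|Z_k\|_F=m_k$. Comparing the norm constraint with (11) yields $\mu>A_-/\Omega$.

It follows from (13) that $m_k\le C(1+\alpha_k)$ and $0\le\beta_k-\alpha_k\le C$. These give the bounds on compact sets and the second bound in (10).

Finally, if $A_j\ge A_l$, then (9) and monotonicity of $q_k$ give
$$0\le\frac1{A_l}-\frac1{A_j}\le\frac1n\sum_k\big(T_k(s_l)-T_k(s_j)\big)q_k(A_l)\le C|s_j-s_l|.$$
So $A$ is a regular function of $S$. ∎

**Proof of Theorem 2(b).** Put
$$\Pi_k=\beta_k(A+\alpha_kI)^{-1},\quad y_k=\Pi_kx_k,\quad B_k=T_k^{1/2}(I+\Pi_k),\quad B_k'=m_kT_k^{1/2}(I-\Pi_k).$$
By Lemma 5, these define a regular sum $G$, and
$$M=\frac1n\sum_k(x_kx_k^T-y_ky_k^T).$$
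The first equation in (1) gives condition (i) of Lemma 4. Every function of $S$ has constant diagonal, so the second equation says that the profile is identically one. Take $\tilde G=\mu G$ and $\tilde\sigma=\mu$.

Let $b_k,b_k'$ be the eigenvalue vectors of $B_k,B_k'$ divided by $\sqrt p$. Then $Z_k=\operatorname{sym}(b_kb_k'^T)$. Define three matrices:

- $R$ has the $2n$ columns $B_kg_k/\sqrt p$ and $B_k'g_k/\sqrt p$;
- $R_0$ is block diagonal with blocks $(b_k,b_k')$;
- $J$ is block diagonal with blocks $\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Then
$$M=\frac pnRJR^T,\qquad N=-\mu RJR^T,\qquad R_0JR_0^T=\textstyle\bigoplus_kZ_k.$$
Lemma 2 gives $R^TR=R_0^TR_0+O(\sqrt{n/p})$. Hence
$$\langle MN\rangle=-\frac\mu n\sum_k\|Z_k\|_F^2+o_P(1)=-\mu+o_P(1),$$
and $g=o_P(1)$. It remains to check (ii).

The nonzero eigenvalues of $A^{-1/2}RJR^TA^{-1/2}$ are those of $\mathcal G^{1/2}J\mathcal G^{1/2}$, where $\mathcal G=R^TA^{-1}R$. By Lemma 2, $\mathcal G$ is within $O(\sqrt{n/p})$ of its analogue for $R_0$. The matrix square root is $\frac12$-Hölder in operator norm, and $\mu Z_k\preceq A$ by (12). Therefore
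$$A+N\succeq-C(n/p)^{1/4}I.$$

For $f_k\ne0$, put
$$B_k''=\frac{T_k^{1/2}(A+\alpha_kI)^{-1}}{\langle T_k(A+\alpha_kI)^{-2}\rangle^{1/2}},$$
which has bounded norm. Let $Y$ have columns $B_k''g_k/\sqrt p$. Its range is that of $\widehat\Sigma-M$, and $Y^TY=I+O(\sqrt{n/p})$. By Lemma 2, $(A+N)Y$ is within $O(\sqrt{n/p})$ of the matrix with columns
$$\Big[AB_k''-\frac\mu2\big(\langle B_k'B_k''\rangle B_k+\langle B_kB_k''\rangle B_k'\big)\Big]g_k/\sqrt p.$$
Each bracket vanishes because $(A-\mu Z_k)f_k=0$. So (ii) holds, and Lemma 4 completes the proof. ∎

## D The Necessary and Sufficient Condition

**Proof of Theorem 1.** Under (i), $a_\nu=1$ and $\bar\omega=0$. Apply Theorem 2(a) along subsequences on which $a_n$ converges, and then Lemma 1.

Conversely, suppose (ii) holds and $\nu(\{0\})<1$. Pass to a subsequence with $a_n\to a$. For $0<\theta\le1/8$ and $p'=\lfloor p/3\rfloor$, consider
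$$S=\kappa(I+\tfrac14E_1+\theta E_{p'}),\qquad S_0=\kappa(I+\tfrac14E_1),$$
where $\kappa\in[1,4]$ is chosen so that $(S^{-1})_{ii}=1$. This model is homogeneous, with $d=5$, $K=7$ and $\theta_{\min}\ge\theta$.

Theorem 2 approximates the normalized estimator by $A=f_{n,\theta}(S)$. The functions $f_{n,\theta}$ are bounded and Lipschitz uniformly in $n$ and $\theta$. Since $S$ and $S_0$ commute, $\|A-f_{n,\theta}(S_0)\|\le C\theta$. Polynomial approximation gives $f_{n,\theta}(S_0)_{0p'}\to0$.

Fix $j\ge2$. Any set of $p-o(p)$ nodes contains a true edge at offset $p'$ and a non-edge at offset $j$. Almost exact recovery and Lemma 1 therefore imply
$$|A_{0j}|\le|A_{0p'}|+o(1)\le C\theta+o(1).$$
This holds for every fixed $\theta$. By a diagonal argument and Arzelà–Ascoli, there is a subsequence with $\theta_n\to0$ along which $\kappa\to\kappa_0$, $f_{n,\theta_n}\to f$ uniformly, and $f_{n,\theta_n}(S_0)_{0j}\to0$ for every $j\ge2$.

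These entries converge to the Fourier coefficients of $x\mapsto f(\kappa_0(1+\frac12\cos x))$. Hence $f$ is affine on $\mathcal I=[\kappa_0/2,3\kappa_0/2]$. We show that this is impossible.

If $a\ge a_\nu$, then $f(s)=as/(1+\bar\omega s)$ with $\bar\omega>0$, which is not affine.

If $a<a_\nu$, Lemma 5 and Montel's theorem give a further subsequence along which
$$\frac1n\sum_k\frac{q_k}{1+\omega_k}\to\Phi_0,\qquad\frac1n\sum_k\frac{\omega_kq_k}{1+\omega_k}\to\Phi_1$$
locally uniformly, with $\Phi_0,\Phi_1$ analytic on $\operatorname{Re}z>0$. The spectrum of $S$ converges to $\mathcal I$, so (9) yields
$$1/f(s)=\Phi_0(f(s))/s+\Phi_1(f(s)),\qquad s\in\mathcal I.$$
Since $\nu(\{\infty\})<1$, (10) gives $\Phi_0(\max_{\mathcal I}f)>0$. So $f$ is not constant, and $s=b_0+b_1f(s)$ with $b_1\ne0$. By analytic continuation,
$$(b_0+b_1z)\big(1/z-\Phi_1(z)\big)=\Phi_0(z)\qquad\text{for all }z>0.$$
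For large $z$, (10) and $\nu(\{0\})<1$ give
$$\Phi_1(z)\ge c\min(1/a,z),\qquad0\le\Phi_0(z)\le C\min(1/a,z),$$
with the convention $1/0=\infty$. These bounds contradict the identity as $z\to\infty$. ∎

## E False Edges from One Latent Variable

**Proof of Theorem 4.** Here $C_0$ denotes absolute constants that do not depend on $\Lambda\ge8$. We choose $\Lambda$ first and then $c,C$.

Put $k=|\mathcal K|$, $F_0=p-\log\det S$ and $\Xi=\widehat\Sigma-S^{-1}-\gamma\gamma^T$. With the stated probability, $\|\Xi\|_\infty\le\lambda/\Lambda$ for every $\lambda$ in the range. For small $c$ we also have $|\gamma|^2\le2p$.

*Upper bound.* Let $w=\mathbf 1_{\mathcal K}/(k\Lambda)$, so that $w^T\gamma=1$. Put
$$\Theta_1=(I-w\gamma^T)S(I-\gamma w^T)\succeq0.$$
Then $\Theta_1\gamma=0$. Expanding the product gives
$$\operatorname{tr}(S^{-1}\Theta_1)\le p+\frac{C_0p}{k\Lambda^2},\qquad\|\Theta_1-2I\|_1\le\frac{C_0p}\Lambda.$$
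Since $\Theta_1-S$ has rank at most two, interlacing gives $\log\det(\Theta_1+I/p)\ge\log\det S-2\log(3p)$. Using $1/k\le\lambda$ and $\log p\le\lambda p/\Lambda$, we obtain
$$F(\widehat\Theta)\le F(\Theta_1+I/p)\le F_0+C_0\lambda p/\Lambda.\tag{14}$$

*Lower bound.* Put $u=\lambda/4$. Let $\gamma_i'=\Lambda/(1-u)$ on $\mathcal K$ and $\gamma_i'=1-u$ elsewhere. Define
$$\Delta=\operatorname{diag}(\gamma_i^2-\gamma_i'^2+\Xi_{ii}),\qquad W=S^{-1}+\gamma'\gamma'^T+\Delta.$$
Let $\xi=\Lambda^2((1-u)^{-2}-1)\in(0,\Lambda^2\lambda]$. Subtracting $\xi$ from the off-diagonal entries of $W$ within $\mathcal K\times\mathcal K$ produces a feasible matrix.

We have $\|\Delta\|\le2\Lambda^2\lambda$, and $\Delta_{ii}\ge\lambda/4$ outside $\mathcal K$. For small $c$, it follows that $W\succ0$ and
$$\log\det W\ge\log\det(S^{-1}+\Delta)\ge-\log\det S+2\operatorname{tr}\Delta-9\|\Delta\|_F^2\ge-\log\det S+\lambda p/4.$$
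So (2) gives
$$F(\widehat\Theta)\ge F_0+\lambda p/4-\xi\sum_{i\ne j\in\mathcal K}\widehat\Theta_{ij}.$$
Choose $\Lambda\ge8C_0$ in (14). Then the last sum is at least $p/(8\Lambda^2)$, and it has at most $4n$ terms. This proves the first claim.

Finally, $S^{-1}+\gamma\gamma^T+\operatorname{diag}\Xi\succeq I/4$ is feasible. By (2) and (14), $\operatorname{tr}\widehat\Theta\le C_0p$. Since $2|\widehat\Theta_{i,i+1}|\le\widehat\Theta_{ii}+\widehat\Theta_{i+1,i+1}$, some true edge has magnitude at most $C_0$. ∎

## F Thresholded Neighborhood Selection

**Proof of Theorem 5.** By the hypotheses, we can choose $r=o(n)$ with $r/\log p\to\infty$ and $\omega_{r+1}\to0$. After rotating the samples,
$$X=U'+H_1\Gamma_1^T.$$
Here $H_1$ vanishes outside its first $r$ rows, and $\Gamma_1$ is a $p\times r$ standard Gaussian matrix. The matrix $U'$ is independent of $\Gamma_1$. Its rows are independent $N(0,S^{-1}+\omega_k'I)$, with $\max_k\omega_k'\to0$.

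Fix $j$ and write $b=b^j$. The events in Steps 1 and 2 fail with probability at most $Ce^{-cr}$, which permits a union bound over $j$.

**Step 1: cancelling the strong factors.** Put $y=\Gamma_1^Tb$ and $t'=\sqrt{\log(p/n)}\ge c\sqrt{\log p}$. Then $|y|\le C\sqrt r$.

The rows $\gamma_i$ of $\Gamma_1$ outside the support of $b$ are independent of $y$. The expected number of them with $\gamma_i^Ty\ge t'|y|$ is at least $c\sqrt{np}/t'\gg r$. Let $I$ index the first $r$ of these, and put
$$w_0=-\frac{|y|^2}{\sum_{i\in I}\gamma_i^Ty}\,\mathbf 1_I.$$
Then $\|w_0\|_1\le C\sqrt r/t'$ and $|w_0|\le C/t'$.

The residual $y'=y+\Gamma_1^Tw_0$ is orthogonal to $y$. Given $y$ and the $\gamma_i^Ty$, it is Gaussian with variance $|w_0|^2$ in each orthogonal direction. So $|y'|\le C\sqrt r/t'$.

The rows outside the support of $b$ form a matrix with least singular value at least $\sqrt p/2$. They therefore support a vector $w_1$ with $\Gamma_1^Tw_1=-y'$ and $|w_1|\le2|y'|/\sqrt p$. For $w=w_0+w_1$,
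$$w_j=0,\qquad\Gamma_1^T(b+w)=0,\qquad|w|=o(1),\qquad\lambda\|w\|_1=o(1).\tag{15}$$
In the model of Theorem 4, there is one latent column and (15) holds with $w=-(\gamma^Tb)\gamma_{-j}/|\gamma_{-j}|^2$, where $\gamma_{-j}$ is $\gamma$ with its $j$th entry set to zero. The remaining steps apply to both models.

**Step 2: the optimal value.** Given $\Gamma_1$, the vector $X(b+w)=U'(b+w)$ has independent centered Gaussian coordinates with variance $1/S_{jj}+o(1)$. So the optimal value is at most $1/(2S_{jj})+o(1)$.

**Step 3: the error.** Let $\tilde X$ be the last $n-r$ rows, and put $\tilde\Sigma=\tilde X^T\tilde X/n$. Its mean is
$$\Sigma_0=(1-r/n)S^{-1}+\omega'I,\qquad\omega'=o(1).$$
For large $C_1$, with high probability $\|\tilde\Sigma-\Sigma_0\|_\infty\max_j\|b^j\|_1\le\lambda/2$.

Put $\Delta=\widehat b^{\,j}-b$. Since $\Delta_j=0$, we have $\Delta^TS^{-1}b=0$. Discard the first $r$ rows from the objective, expand around $b$, and use Step 2. This gives
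$$\Delta^T\tilde\Sigma\Delta+\lambda\|\Delta\|_1\le o(1)\,(1+\|\Delta\|_\infty).$$
The absolute row sums of $S$ are bounded, and $S\Sigma_0=(1-r/n)I+\omega'S$. Hence
$$\|\Delta\|_\infty\le C\|\Sigma_0\Delta\|_\infty\le C(\Delta^T\tilde\Sigma\Delta)^{1/2}+C\lambda\|\Delta\|_1.$$
The last two displays give $\|\Delta\|_\infty=o(1)$, uniformly in $j$. Every edge has $|b_i^j|\ge\theta_{\min}/K$, so thresholding recovers all signs. ∎

## References

Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR* 9.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *JMLR* 21.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2.

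Fan, Z. and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173.

Heinävaara, O., Leppä-aho, J., Corander, J. and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Kaushik, C., Romberg, J. and Muthukumar, V. (2025). A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.

Meng, Z., Eriksson, B. and Hero, A. O. (2014). Learning latent variable Gaussian graphical models. arXiv:1406.2721.

Peng, C. and Shen, X. (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.

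Ren, Z. and Zhou, H. H. (2012). Discussion: Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Shah, R. D., Frot, B., Thanei, G.-A. and Meinshausen, N. (2020). Right singular vector projection graphs: fast high dimensional covariance matrix estimation under latent confounding. *JRSS B* 82.

Stringer, C., Pachitariu, M., Steinmetz, N., Carandini, M. and Harris, K. D. (2019). High-dimensional geometry of population responses in visual cortex. *Nature* 571.

Wainwright, M. J. (2012). Discussion: Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*.

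Wang, K., Franks, A. and Oh, S.-Y. (2021). Learning Gaussian graphical models with latent confounders. arXiv:2105.06600.

Wang, M. and Allen, G. I. (2021). Thresholded graphical Lasso adjusts for latent variables: application to functional neural connectivity. arXiv:2104.06389.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.
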